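# Limits of Conditioning-and-Search: Lower Bounds for Search Trees and a Quantum Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Gall and Tamaki (2026) dequantized the known analyses of short-path quantum algorithms with a classical method called conditioning-and-search. It runs in time $2^{(1-c)n+o(n)}$, with savings $c=\min\{\gamma,\kappa\}$ for MAX-E$k$-LIN2 under a low-energy-density condition, and $c=\Omega_k(\Delta^2/D)$ for MAX-$k$-CSP.

In this work, we bound how far these exponents can be improved. We prove unconditional lower bounds for *search trees*. These are exponentially large trees in which each branch makes at most $n^d$ adaptive queries and is pruned according to its own answers. The instances have real weights and constant arity $k$, large enough in terms of $d$. In this model, for $\gamma\le 1/2$ and $\kappa\le 0.46$, the savings are at most $\min\{\gamma/(1-\kappa),\kappa\}+O(\log^2k/k)$. For parity constraints with $\Delta\le1/2$ and $D\ge2$, the order $\Delta^2/D$ is optimal. Finally, for every $C$ we give $\varepsilon>0$ and instances satisfying the low-energy-density condition on which a quantum conditioning step achieves time $2^{\varepsilon n+o(n)}$, while every such classical tree needs $2^{C\varepsilon n}$. This separation holds against search trees, not against all classical algorithms.

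## 1 Introduction

### 1.1 Background

Exhaustive search minimizes a function $H$ on $\{-1,1\}^n$ with $2^n$ evaluations, and Grover search needs about $2^{n/2}$. The short-path algorithms of Hastings [Has18] and of Dalzell, Pancotti, Campbell and Brandão [DPCB23] beat the second bound on several constraint satisfaction problems. Le Gall and Tamaki [LT26] showed that the hypotheses of [DPCB23] already give larger savings classically.

**Conditioning-and-search.** An instance of MAX-E$k$-LIN2 is a real homogeneous multilinear polynomial $H$ of degree $k$. Write $H_{\min}$ for its minimum and $T_\eta=\{x:H(x)\le(1-\eta)H_{\min}\}$. The low-energy-density condition is

$$|T_\eta|\le 2^{(1-\gamma)n}.\tag{$\star$}$$

The algorithm of [LT26] repeats a simple trial: draw a random $x$, evaluate $H(x)$, and search a Hamming ball around $x$ if $x\in T_\eta$.

There are many ways to refine it. One could sample with a Markov chain, as suggested in [LT26]. One could test gradients as well as values, adapt the shape of the region, or condition again inside the region. The following model allows all of these refinements.

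**Search trees.** Fix an integer $d\ge3$. A *$d$-bounded search tree* is a rooted tree with at most $2^{dn}$ nodes in total and at most $n^d$ nodes on each branch.

- The root is visited, and every visited node makes one query.
- Whether a child of a visited node is visited, and what it queries, are arbitrary measurable functions of the answers at its proper ancestors and of a shared random string.
- A query is an exact evaluation of $H$. For MAX-E$k$-LIN2 we also allow any linear form in the coefficients of $H$.

The *cost* is the number of visited nodes, and computation is free. The tree *finds* $x$ if some visited node evaluates $H(x)$.

A *conditioning-and-search algorithm* is the special case consisting of a fixed number of trials. Each trial is a sequence of adaptive queries, followed by the evaluation of $H$ on a region $\mathcal N$ of its choice, possibly empty.

An algorithm has *savings* $c$ on a class if, on each instance of the class, it finds an optimum with probability at least $1/2$ at expected cost at most $2^{(1-c)n+o(n)}$. The main algorithms of [LT26] are given $H_{\min}$. We therefore let the tree depend on an estimate of $|H_{\min}|$ with relative error at most $1/n$, and require it to work for every such estimate. This precision suffices for those algorithms, since it changes $\eta$ by $O(1/n)$.

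The model has two essential restrictions. A branch sees only a small part of the $\binom nk$ coefficients, and branches do not exchange answers.

**Main question.**

> *What are the best savings of a search tree, and can a quantum conditioning step do much better?*

### 1.2 Statement of our results

Throughout, $h$ is the binary entropy, and all parameters other than $n$ are constants.

**Our first main result: MAX-E$k$-LIN2.** Put $q_\eta=(1-(1-\eta)^{1/k})/2$ and $\kappa=h(q_\eta)$.

**Theorem A** ([LT26, Theorem 4.1]). *Conditioning-and-search has savings $\min\{\gamma,\kappa\}$ on the instances satisfying $(\star)$.*

**Theorem 1.1.** *Let $k$ be sufficiently large in terms of $d$, and let $0<\gamma\le1/2$ and $0<q_\eta\le1/10$. On the instances satisfying $(\star)$, every $d$-bounded search tree has savings at most*

$$\min\Big\{\frac{\gamma}{1-\kappa},\ \kappa\Big\}+O_d\Big(\frac{\log^2k}{k}\Big).$$

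So for fixed $\kappa\le\gamma$ in this range, Theorem A is asymptotically exact as $k\to\infty$. For fixed $\gamma$ and $\eta$ we have $\kappa=\Theta(\log k/k)$, and at most a factor $O(\log k)$ can be gained. We do not close this gap in the worst case.

We do close it on the *$k$-spin model*, whose coefficients are independent standard Gaussians. This was the candidate for a super-quadratic speedup in [DPCB23].

**Theorem 1.2.** *Let $c_k=\ln k\cdot\log_2k/(4k)$. Consider the $k$-spin model, with success probability and cost averaged over the instance. For fixed $d$ and $k\to\infty$:*

1. *The algorithm of [LT26], with a suitable threshold, has savings $(1-o_k(1))c_k$.*
2. *Every $d$-bounded conditioning-and-search algorithm has savings at most $(1+o_k(1))c_k$.*
3. *Every $d$-bounded search tree has savings at most $(2+o_k(1))c_k$.*

**Our second main result: MAX-$k$-CSP.** Consider parity constraints of arity at most $k$ with positive real weights. A constraint of weight $w$ contributes $-w$ to $H$ if it is satisfied, and $w$ otherwise. Let $d_i$ be the weighted degree of variable $i$, and let $\Sigma=\sum_id_i$. Let $\mathcal P(\Delta,D)$ be the class of instances with $|H_{\min}|/\Sigma\ge\Delta$ and irregularity $n\sum_id_i^2/\Sigma^2\le D$.

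**Theorem B** ([LT26, Theorem 4.5], with $\eta=1/2$). *Given the weighted degrees, conditioning-and-search has savings $0.18\,\Delta^2/D$ on $\mathcal P(\Delta,D)$.*

**Theorem 1.3.** *Let $k\ge2d+3$, $0<\Delta\le1/2$ and $D\ge2$. Even given the weighted degrees, every $d$-bounded search tree with evaluation queries has savings at most $\Delta^2/(D-1)$ on $\mathcal P(\Delta,D)$.*

The two bounds differ by a factor less than $12$. Small $\Delta$ and large $D$ are identified in [LT26] as obstacles to their analysis. Theorem 1.3 shows that they are obstacles to the whole model.

**A quantum separation.** The picture changes when a trial may evaluate $H$ in superposition.

**Theorem 1.4.** *Fix an even $k\ge2d+4$, $\eta\in(0,1)$, $\gamma<1-h(q_\eta)$ and any $C\ge1$. There are $\varepsilon>0$ and a distribution of MAX-E$k$-LIN2 instances, satisfying $(\star)$ with probability $1-o(1)$, on which the following hold.*

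1. *Conditioning-and-search with quantum trials finds an optimum with probability $1-o(1)$ in time $2^{\varepsilon n+o(n)}$. Each trial chooses its region in polynomial time, using $O(n^2\log^4n)$ evaluations of $H$.*
2. *Every classical $d$-bounded search tree with success probability at least $1/2$ has expected cost at least $2^{C\varepsilon n}$.*

Thus, already for $d=3$ and $k=10$, the advantage over search trees exceeds every fixed polynomial. The quantum trial starts with a jump from the ground space of a mixer, as a short-path algorithm does. Its mixer, however, is quadratic in the transverse field, so it is not the algorithm of [DPCB23]. A classical spectral algorithm with exponential memory solves the same instances in time $2^{O(\varepsilon)n}$. The theorem therefore limits conditioning-and-search as a method of dequantization, and gives no such advantage over all classical algorithms.

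### 1.3 Overview of our techniques

**Few assignments are close to a branch.** We plant an assignment $z$ in Gaussian noise. The queries on a branch span a subspace of the coefficient space. We prove that a subspace of dimension $n^d$ captures noticeable signal from no more assignments than a Hamming ball contains. The radius of this ball is close to the radius used in [LT26].

**Pruning does not help.** Until a branch captures noticeable signal from $z$, its likelihood ratio against pure noise has small high moments. Hölder's inequality then controls all branches at once, and charges only for the visited nodes:

$$\boxed{\text{few captured assignments}+\text{small likelihood ratio}}\ \Longrightarrow\ \boxed{\text{many visited nodes}}$$

**The quantum trial.** The quantum trial guesses a state in a subspace of small exponential dimension. One such state has too few degrees of freedom to reveal $z$. We therefore probe it many times while it evolves under the instance. Conservation of energy keeps it correlated with $z$ throughout.

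### 1.4 Related work and organization

**Other related works.** Lincoln and Yedidia [LY20] obtained savings $\Omega(\log^2k/k)$ for random $k$-SAT by sampling, testing and searching. Item 1 of Theorem 1.2 is the analogue for spin glasses. Ozgul and Chakrabarti [OC26] give a super-quadratic speedup over the running times proved in [LT26]. Theorem 1.4 compares instead with a classical lower bound.

Alman et al. [ALPPW26] solve MAX-$k$-SAT faster than exhaustive search by a method outside our model. They also report that a refutation of the Exponential Time Hypothesis has been announced, which is a further reason to seek unconditional bounds.

Truncated likelihood ratios for adaptive Gaussian queries come from Simchowitz, El Alaoui and Recht [SAR18]; see [TPCA26] for tensors. These are the closest lower-bound techniques. They bound the total number of queries, which is polynomial, whereas our trees may make exponentially many. Huang and Sellke [HS22] prove hardness of spin glasses for the different class of Lipschitz algorithms. The planting inequality in Section 4.2 follows [AC08], and the tilting argument in Section 5.1 is in the spirit of the measure decompositions of [Eld20].

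The quantum trial uses the Kikuchi matrix and its one-particle density matrix, due to Wein, El Alaoui and Moore [WAM19] and Hastings [Has20]. Quartic speedups over that spectral method appear in [Has20, SOKB24]. Quadratic transverse-field drivers were proposed in [SN12], and our readout adapts protective measurement [AAV93].

**Organization of the paper.** Section 2 develops the lower-bound framework, and Section 3 analyzes the quantum trial. Section 4 proves the four theorems. Section 5 contains the deferred proofs, and Section 6 lists open questions.

## 2 A Lower-Bound Framework for Search Trees

### 2.1 Gaussian instances and change of measure

Let $N=\binom nk$ and $b=\sqrt{2n\ln2}$. For an assignment $x$, let $v_x\in\mathbb R^N$ be the unit vector with entries $N^{-1/2}\prod_{i\in S}x_i$, indexed by the $k$-sets $S$. Every instance can be written as $H_J(x)=-\langle J,v_x\rangle/b$, and a query is a linear form in $J$. With expectations over a uniform $z$,

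$$\mathbb E\,v_z=0,\qquad \mathbb E\,v_zv_z^\top=I/N,\qquad \langle v_x,v_z\rangle=(\langle x,z\rangle/n)^k+O(1/n).\tag{1}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^N$. The usual tail bounds give

$$\Pr[H_G(x)\le-\theta]\le2^{-\theta^2n},\quad \Pr[\|H_G\|_\infty>\theta]\le2^{1+(1-\theta^2)n},\quad \Pr[\|G\|^2>2N]\le e^{-N/8}.\tag{2}$$

We also use the expansion

$$1-h\Big(\frac{1-\rho}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}\ \ge\ \frac{\rho^2}2.\tag{3}$$

Under $\Pr_\lambda$, the assignment $z$ is uniform and $J=G+\lambda bv_z$. Thus $H_J(x)=H_G(x)-\lambda\langle v_x,v_z\rangle$. Under $\Pr_0$, the instance is the $k$-spin model and $z$ is independent of it.

**Lemma 2.1** (Change of measure). *Consider an adaptive sequence of queries, stopped by a rule that depends on the answers so far and possibly on $z$. Let $P$ project onto the span of the queries, and put*

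$$L_\lambda=\exp\big(\lambda b\langle G,Pv_z\rangle-\lambda^2b^2\|Pv_z\|^2/2\big).$$

*For every event $F$ determined by $z$, the coins and the answers, and every measurable set $\mathcal C$ of instances,*

$$\Pr\nolimits_\lambda[F,\ J\in\mathcal C]=\mathbb E_0\Big[\mathbf 1_F\,L_\lambda\,\mathbf 1[G+\lambda b(I-P)v_z\in\mathcal C]\Big].$$

*Proof.* Fix $z$ and the coins, and let $w=\lambda bv_z$. The density of $G+w$ with respect to $G$ is $e^{\langle G,w\rangle-\|w\|^2/2}$. It factors as $L_\lambda$ times the same expression with $(I-P)w$ in place of $w$.

Orthonormalizing the queries shows, by induction, that $(I-P)G$ is standard Gaussian in $\ker P$ conditionally on the answers. Under this conditional law, the second factor shifts $G$ by $(I-P)w$. ∎

In particular, $L_\lambda$ is the likelihood ratio of the answers and has mean $1$. Directly from its definition,

$$L_\lambda^s\le L_{s\lambda}\,2^{s^2\lambda^2\|Pv_z\|^2n}\qquad(s\ge1).\tag{4}$$

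### 2.2 A black-box theorem

For $k>d$ and $q\in(0,1/2)$, define

$$\tau_q=\Pr\big[\mathrm{Bin}(k,4q(1-q))\le d\big]\ \le\ (1+4kq)^d(1-2q)^{2(k-d)}.\tag{5}$$

**Theorem 2.2** (Subspace bound). *Fix $\tau>\tau_q$. For large $n$, every orthogonal projector $P$ on $\mathbb R^N$ of rank at most $(2n)^d$ satisfies*

$$\big|\{z:\|Pv_z\|^2\ge\tau\}\big|\le2^{h(q)n}.$$

The proof is in Section 5.1.

A node *$\tau$-reaches* $z$ if $\|Pv_z\|^2\ge\tau$, where $P$ projects onto the span of its query and those of its ancestors. A node that evaluates $H(x)$ does so whenever $\langle v_x,v_z\rangle^2\ge\tau$.

**Theorem 2.3** (Black-box lower bound). *Fix $\tau>\tau_q$ and $\lambda>0$. Let $R_0$ be the expected cost of a $d$-bounded search tree under $\Pr_0$. For large $n$,*

$$\Pr\nolimits_\lambda[\text{some visited node $\tau$-reaches }z]\le R_0\,2^{(h(q)-1+2\lambda\sqrt{(d+1)\tau})n}.$$

*Proof.* Let $s=\sqrt{(d+1)/(\lambda^2\tau)}$. If $s\le1$, the right side exceeds $1$, so assume $s>1$.

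Let $F_u$ be the event that $u$ is visited and is the first node on its branch to $\tau$-reach $z$. Under $\Pr_0$, the assignment $z$ is independent of the execution. Theorem 2.2 therefore gives

$$\sum_u\Pr\nolimits_0[F_u]\le\pi:=R_0\,2^{(h(q)-1)n}.\tag{6}$$

The event $F_u$ is determined by $z$, the coins and the answers at the proper ancestors of $u$. On $F_u$, the queries of these ancestors satisfy $\|Pv_z\|^2<\tau$. By Lemma 2.1, Hölder's inequality and (4),

$$\Pr\nolimits_\lambda[F_u]\le\Pr\nolimits_0[F_u]^{1-1/s}\,\mathbb E_0[\mathbf 1_{F_u}L_\lambda^s]^{1/s}\le\Pr\nolimits_0[F_u]^{1-1/s}\,2^{s\lambda^2\tau n}.$$

We sum over at most $2^{dn}$ nodes, using concavity and $\pi\ge2^{-n}$:

$$\sum_u\Pr\nolimits_\lambda[F_u]\le2^{dn/s}\,\pi^{1-1/s}\,2^{s\lambda^2\tau n}\le\pi\,2^{((d+1)/s+s\lambda^2\tau)n}.$$

Our choice of $s$ gives the claim. ∎

## 3 Analysis of a Quantum Trial

### 3.1 The compressed Hamiltonian

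Let $k=2r\ge4$ and $\alpha=1/300$. Let $\delta\in(0,\alpha]$ be a small constant, and put $\ell=\lfloor\delta n\rfloor$. Define

$$p=\binom\ell r\binom{n-\ell}r\Big/N,\qquad \lambda^2=\frac{2h(\delta)}{\alpha^2\lim_{n\to\infty}p}.\tag{7}$$

As $\delta\to0$, we have $\lambda^2=\Theta(\delta^{1-r}\log(1/\delta))$. The instance $H=H_J$ is drawn from $\Pr_\lambda$ and viewed as a diagonal operator.

For $U\subseteq[n]$, let $|U\rangle=\prod_{i\in U}Z_i\,|+\rangle^{\otimes n}$. Let $\Pi$ project onto the span of the states with $|U|=\ell$. This span is the ground space of the mixer $(\sum_iX_i-n+2\ell)^2$, and its dimension is at most $2^{h(\delta)n}$. On it, define

$$K=-\frac{\Pi H\Pi}{\lambda p},\qquad A_{ij}=\Pi Z_iZ_j\Pi\quad(i\ne j).$$

Let $a_j|U\rangle=|U\setminus\{j\}\rangle$ if $j\in U$, and $a_j|U\rangle=0$ otherwise. For a density matrix $\omega$ on the range of $\Pi$, set

$$\Gamma(\omega)_{ij}=\operatorname{Re}\operatorname{tr}(\omega\,a_i^\dagger a_j)/\ell.$$

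This real $n\times n$ matrix is positive semidefinite. It has trace $1$ and diagonal entries at most $1/\ell$. Moreover, $\operatorname{tr}(\omega A_{ij})=2\ell\,\Gamma(\omega)_{ij}$.

Write $\hat z=z/\sqrt n$. The next two lemmas are proved in Section 5.3.

**Lemma 3.1** (Energy implies alignment). *With probability $1-o(1)$, we have $\|K\|\le1+\alpha$, the largest eigenvalue of $K$ is at least $1-\alpha$, and every $\omega$ satisfies*

$$\hat z^\top\Gamma(\omega)\hat z\ge(1-\delta)\big(\operatorname{tr}(\omega K)-\alpha\big)-o(1).$$

**Lemma 3.2** (One gradient step). *For small enough $\delta$, the following holds with probability $1-o(1)$. For every $x$ with $|\langle x,z\rangle|\ge n/2$, the assignment $-\operatorname{sign}\nabla H(x)$ is within Hamming distance $\ell$ of an optimum.*

### 3.2 The trial

Let $M=\lceil n\ln^2n\rceil$, $\xi=\alpha/(2M)$ and $\phi=\alpha\delta$.

1. **Condition.** Prepare a uniformly random $|U\rangle$ with $|U|=\ell$. Measure $K$ by phase estimation, with accuracy $\alpha$ and failure probability $8^{-n}$. If the result is below $1-2\alpha$, output the empty region.
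2. **Probe.** For $t=1,\dots,M$, choose a uniform pair $\{i,j\}$ and attach a fresh qubit in state $|0\rangle$. Evolve for time $\phi/\xi$ under $K\otimes I+\xi A_{ij}\otimes Y$. Measure $X$ on the fresh qubit, obtaining $y_t=\pm1$, and record
$$B_t=\frac{n(n-1)}{8\phi\ell}\,y_t\,(e_ie_j^\top+e_je_i^\top).$$
3. **Search.** Let $w$ be a top unit eigenvector of $\bar B=\frac1M\sum_tB_t$, and let $x=\operatorname{sign}w$. Output the ball of radius $\ell$ around $-\operatorname{sign}\nabla H(x)$.

**Theorem 3.3.** *For small enough $\delta$, with probability $1-o(1)$ over the instance, the region contains an optimum with probability at least $2^{-h(\delta)n}/3$. It is chosen with $\mathrm{poly}(n)$ gates and $O(n^2\log^4n)$ evaluations of $H$.*

*Proof.* Fix an instance satisfying both lemmas and $\|H_G\|_\infty\le2$. Step 1 accepts with probability at least $(1-o(1))2^{-h(\delta)n}$. Conditionally on acceptance, the state has weight $o(1)$ on eigenvalues below $1-3\alpha$. We condition on acceptance from now on.

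*The energy is preserved.* Let $\omega_t$ be the state before round $t$, given the earlier pairs and outcomes. Each evolution conserves the mean of its own Hamiltonian, so it changes the mean of $K$ by at most $2\xi$. Measuring the fresh qubit does not change this mean on average. Hence

$$\mathbb E\operatorname{tr}(\omega_tK)\ge1-4\alpha-o(1)\qquad\text{for all }t.$$

Let $\bar\omega_t$ be the average of $e^{-iKs}\omega_te^{iKs}$ over $s\in[0,\phi/\xi]$. It has the same energy as $\omega_t$, and it does not depend on the pair chosen in round $t$. Put $\Gamma_t=\Gamma(\bar\omega_t)$ and $\bar\Gamma=\frac1M\sum_t\Gamma_t$.

Lemma 3.1 gives $\mathbb E[\hat z^\top\bar\Gamma\hat z]\ge1-7\alpha$. Since $\hat z^\top\bar\Gamma\hat z\le1$, Markov's inequality shows that with probability at least $1/2$,

$$\hat z^\top\bar\Gamma\hat z\ge1-14\alpha.\tag{8}$$

*The outcomes estimate $\bar\Gamma$.* Work in the interaction picture with respect to $K$. At time $s$, the mean of $I\otimes X$ has derivative $2\xi\langle e^{iKs}A_{ij}e^{-iKs}\otimes Z\rangle$. The state at that time is within $2\xi s$ of $\omega_t\otimes|0\rangle\langle0|$ in trace norm. Integrating,

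$$\big|\,\mathbb E[y_t\mid\text{past},i,j]-4\phi\ell\,(\Gamma_t)_{ij}\big|\le2\phi^2.$$

So $\mathbb E[B_t\mid\text{past}]-\Gamma_t$ has off-diagonal entries of size at most $\phi/(2\ell)$ and diagonal entries of size at most $1/\ell$. Its operator norm is at most $\alpha$.

We apply the matrix Freedman inequality [Tro11]. It concerns symmetric $n\times n$ martingale differences of norm at most $c$, whose conditional second moments sum to norm at most $v$. Their sum has norm at least $u$ with probability at most $2n\exp(-u^2/(2v+2cu/3))$.

For the differences $B_t-\mathbb E[B_t\mid\text{past}]$ we have $c=O(n)$. We also have $v=O(nM)$, because $(e_ie_j^\top+e_je_i^\top)^2$ has mean $2I/n$. Taking $u=\alpha M$ gives $\|\bar B-\bar\Gamma\|\le2\alpha$ with probability $1-o(1)$.

*Rounding.* If this bound and (8) both hold, then $w^\top\bar\Gamma w\ge1-18\alpha$. Therefore

$$2-32\alpha\le\operatorname{tr}\big(\bar\Gamma(ww^\top+\hat z\hat z^\top)\big)\le\|ww^\top+\hat z\hat z^\top\|=1+|\langle w,\hat z\rangle|.$$

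So $w$ is within squared distance $64\alpha<1/4$ of $\hat z$ or $-\hat z$. Each wrong sign contributes at least $1/n$ to this distance. Hence $|\langle x,z\rangle|\ge n/2$, and Lemma 3.2 applies.

*Implementation.* Since $\|H\|_\infty\le\lambda+2$, each Hamiltonian above has a block-encoding with constant normalization that uses $O(1)$ coherent evaluations of $H$ to $O(n)$ bits. Evolution for time $s$ with error $16^{-n}$ takes $O(s+n)$ uses of the block-encoding [GSLW19].

Step 1 needs $O(n)$ controlled evolutions of constant duration. Step 2 needs $M$ evolutions of duration $O(M)$. Step 3 needs $n+1$ evaluations. The total simulation error is $o(2^{-n})$. ∎

## 4 Proof of the Main Results

Constants in $O(\log k/k)$ and $O(\log^2k/k)$ depend only on $d$.

### 4.1 Case 1: given $(\gamma,\eta)$, MAX-E$k$-LIN2

*Proof of Theorem 1.1.* Let $R$ bound the expected cost on all instances satisfying $(\star)$. Set

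$$B=\sqrt{d+2},\qquad\lambda=\frac{8(B+1)}{1-\eta},\qquad\tau=\frac{(1-\eta)^2}{k^2},\qquad q=q_\eta+\frac{d\ln k}k.$$

Recall that $(1-2q_\eta)^k=1-\eta$. For large $k$ we have $q\le1/4$, and (5) gives $\tau_q\le(4+4k)^d(1-\eta)^2k^{-4d}<\tau$.

If $\|H_G\|_\infty\le B$, every optimum $x^*$ of the planted instance satisfies $\langle v_{x^*},v_z\rangle\ge1-2B/\lambda\ge3/4$. A node that evaluates it then $\tau$-reaches $z$. By Theorem 2.3, (2) and subadditivity of $h$, every $d$-bounded tree satisfies

$$\Pr\nolimits_\lambda[\text{it finds an optimum}]\le R_0\,2^{(\kappa-1+O(\log^2k/k))n}.\tag{9}$$

**Step 1: the instances satisfy $(\star)$.** Let $\kappa'=h(q_\eta+1/k)$, which is below $0.48$ for large $k$. We have $(1-2q_\eta-2/k)^k\le(1-\eta)e^{-2}$. By (1), it follows that

$$\big|\{x:\langle v_x,v_z\rangle\ge(1-\eta)/2\}\big|\le2^{1+\kappa'n}.\tag{10}$$

Call $H$ *spiked* if, for some $z$ and some $\mu\ge\lambda/2$, we have $|H(x)+\mu\langle v_x,v_z\rangle|\le B+1$ for all $x$. Every $x\in T_\eta$ then satisfies

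$$\mu\langle v_x,v_z\rangle\ge(1-\eta)\mu-2(B+1)\ge(1-\eta)\mu/2.$$

By (10), spiked instances satisfy $(\star)$.

**Step 2: fixing the estimate of $H_{\min}$.** Let $\mathcal C_a$ be the set of spiked instances with $\big||H_{\min}|-a\big|\le1/(2n)$. Under $\Pr_\lambda$, with probability $1-o(1)$, the instance is spiked and $|H_{\min}|\in[\lambda-B,\lambda+B]$. So some $a$ in this interval has $\Pr_\lambda[\mathcal C_a]=\Omega(1/n)$.

Fix the tree used for this $a$. It finds an optimum with $\Pr_\lambda$-probability $\Omega(1/n)$. By (9),

$$R_0\ge2^{(1-\kappa-O(\log^2k/k))n}.$$

**Step 3: comparing $R_0$ with $R$.** The cost guarantee holds on $\mathcal C_a$, but need not hold on pure noise. We transfer it as follows. Call $G$ *tame* if $\|H_G\|_\infty\le B$ and $\|G\|^2\le2N$. By (2), the other $G$ contribute at most $1$ to $R_0$.

Fix a tame $G$, the coins and a visited node $u$. Let $P$ project onto the span of the queries of the proper ancestors of $u$. By (1) and Markov's inequality, at least half of all $z$ satisfy

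$$\|Pv_z\|^2\le4n^d/N\qquad\text{and}\qquad\langle G,Pv_z\rangle^2\le8.$$

For such $z$ and every $\mu\in[\lambda/2,2\lambda]$, we have $L_\mu\ge2^{-o(n)}$, and the instance $G+\mu b(I-P)v_z$ is spiked. Its value $|H_{\min}|$ is a $1$-Lipschitz function of $\mu$ that stays within $B+1$ of $\mu$. This function passes from below $a-1$ to above $a+1$. So the instance lies in $\mathcal C_a$ for a set of $\mu$ of measure at least $1/n$.

Take $\mu$ uniform in $[\lambda/2,2\lambda]$. Lemma 2.1 now gives

$$\mathop{\mathrm{avg}}_\mu\ \Pr\nolimits_\mu[u\text{ visited},\ J\in\mathcal C_a]\ge2^{-o(n)}\Pr\nolimits_0[u\text{ visited},\ G\text{ tame}].$$

Summing over $u$ yields $R\ge2^{-o(n)}(R_0-1)$. The savings are thus at most $\kappa+O(\log^2k/k)$.

**Step 4: the term in $\gamma$.** We may assume $\gamma/(1-\kappa)<\kappa$. Put

$$\beta=\frac\gamma{1-\kappa'}+\frac1k\le\frac\gamma{1-\kappa}+O\Big(\frac{\log k}k\Big)<\frac12.$$

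Split the variables into a block $y$ of size $\lceil\beta n\rceil$ and a block $x$ of size $n'\ge n/2$. Consider

$$H(y,x)=-\langle v_y,v_{\mathbf 1}\rangle+n^{-3}H_J(x).$$

Whenever $\|H_J\|_\infty\le n$, the number $1$ is a valid estimate of $|H_{\min}|$. Moreover, $(\star)$ holds by (10) applied to the first block.

Each query to $H$ is simulated by one query to $H_J$, and an optimum of $H$ contains an optimum of $H_J$. We obtain a $2d$-bounded tree on $n'$ variables. By (2), it has $R_0\le R+1$ and succeeds with probability at least $1/2-o(1)$ under every fixed $\Pr_\lambda$. Applying (9) with $2d$ and $\eta=1/2$ gives

$$R+1\ge2^{(1-O(\log^2k/k))n'}.$$

The savings are therefore at most $\beta+O(\log^2k/k)$. ∎

### 4.2 Case 2: the $k$-spin model

Let $\theta=\sqrt{1-2h(1/k)}$. The following weak form of a known estimate [Tal00] is proved in Section 5.2.

**Lemma 4.1.** *For large $k$, we have $\min_xH_G(x)\le-\theta$ with probability $1-o(1)$.*

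*Proof of Theorem 1.2.* **Item 1.** Choose $\eta$ so that $q_\eta=(\ln k-2\ln\ln k)/(4k)$. Then $\kappa=(1-o_k(1))c_k$ and

$$(1-\eta)^2\theta^2=(1-o_k(1))\ln^2k/k>\kappa.$$

By [LT26, Theorem 3.3], at least $2^{\kappa n-o(n)}$ points of $T_\eta$ lie within distance $q_\eta n+o(n)$ of an optimum.

Run $2^{(1-\kappa)n+o(n)}$ trials. Each draws a uniform $x$, and searches the ball of that radius if $H(x)\le-(1-\eta)\theta$. By Lemma 4.1, this succeeds with probability $1-o(1)$. By (2), each trial has expected cost $2^{o(n)}$.

**Reduction to a planted instance.** Wherever $H_J(z)\le-\theta$, the density of $G+\theta bv_z$ with respect to $G$ is at least $2^{\theta^2n}$. Take a union bound over $z$ and use Lemma 4.1. Any algorithm with success probability at least $1/2$ satisfies

$$\tfrac12-o(1)\le2^{(1-\theta^2)n}\Pr\nolimits_\theta[\text{it finds }z]=2^{O(\log k/k)n}\Pr\nolimits_\theta[\text{it finds }z].\tag{11}$$

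For $i=1,2$, put $q_i=(i\ln k+(d+1)\ln\ln k)/(4k)$. By (5), $\tau_{q_i}<k^{-i}$ for large $k$. Also $h(q_i)=(i+o_k(1))c_k$.

**Item 3.** Combine (11) with Theorem 2.3 for $q=q_2$ and $\tau=k^{-2}$.

**Item 2.** Fix one trial, with region $\mathcal N$. For $i=1,2$, stop its adaptive queries just before the first one that $k^{-i}$-reaches $z$, if there is one. Let $L^{(i)}$ be the ratio $L_\theta$ of the stopped sequence. Let $E_i$ be the event that such a query exists or that $z\in\mathcal N$. This event is determined by $z$, the coins and the stopped sequence.

Finding $z$ implies $E_1$, and $E_1\subseteq E_2$. Put $\pi=2^{-n}(\mathbb E_0|\mathcal N|+2^{h(q_1)n})$. By Theorem 2.2,

$$\Pr\nolimits_0[E_1]\le\pi,\qquad\Pr\nolimits_0[E_2]\le\pi\,2^{h(q_2)n}.$$

The sequence for $i=2$ is a prefix of the sequence for $i=1$. So $L^{(1)}=L^{(2)}L'$, where $L'$ has the form of $L_\theta$ with the difference of the two projectors in place of $P$. For every signal strength, this factor has conditional mean $1$ given the prefix. The computation behind (4) thus gives, for $s=\ln k$,

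$$\mathbb E_0[\mathbf 1_{E_2}(L')^s]\le\Pr\nolimits_0[E_2]\,2^{s^2n/k},\qquad\mathbb E_0[(L^{(2)})^k]\le2^n.$$

By Hölder's inequality with three factors, and since $\pi\ge2^{-n}$,

$$\begin{aligned}\Pr\nolimits_\theta[E_1]&=\mathbb E_0\big[\mathbf 1_{E_1}\cdot\mathbf 1_{E_2}L'\cdot L^{(2)}\big]\\&\le\pi^{1-1/s-1/k}\big(\pi\,2^{h(q_2)n+s^2n/k}\big)^{1/s}\,2^{n/k}\ \le\ \pi\,2^{O(\log k/k)n}.\end{aligned}$$

The sum of $\pi$ over all trials is at most $R_0\,2^{(h(q_1)-1)n}$. By (11), the savings are at most $h(q_1)+O(\log k/k)=(1+o_k(1))c_k$. ∎

### 4.3 Case 3: weighted MAX-$k$-CSP

*Proof of Theorem 1.3.* Let $\beta=\Delta^2/(D-1)\le1/4$. Split the variables into a block $y$ of size $\lceil\beta n\rceil$ and a block $x$ of size $n'$. We use the notation of Section 2 with degree $d+1$ on $n'$ variables.

Put $g(x)=\langle G,v_x\rangle$, and expand $g^2=\sum_{|S|\le2d+2}c_S\prod_{i\in S}x_i$. If $\|G\|^2\le2N$, then $|c_S|\le\mathbb E_xg(x)^2\le2$. In that case, let $\Delta'=\Delta+1/n$ and $\zeta=n^{-2d-6}$, and take the following constraints:

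- all constraints $y_i=1$, with equal weights summing to $\Delta'$;
- all constraints $x_i=1$ and $x_i=-1$, with equal weights summing to $1-\Delta'$;
- for each $S$, the constraints $y_1\prod_{i\in S}x_i=\mp1$, with weights $\zeta(2\pm c_S/2)$.

Writing $\bar y$ for the average of the $y_i$, the objective is

$$H(y,x)=-\Delta'\bar y+\zeta y_1g(x)^2.$$

The third group has total weight $O(n^{-4})$. So $\Sigma=1+O(n^{-4})$ and $|H_{\min}|=\Delta'+O(n^{-4})$. The irregularity tends to

$$\frac{\Delta^2}\beta+\frac{(1-\Delta)^2}{1-\beta}<D.$$

The instance therefore lies in $\mathcal P(\Delta,D)$. Its weighted degrees and the estimate $\Delta'$ do not depend on $G$. Every optimum has $y=\mathbf 1$ and minimizes $|g|$.

An evaluation of $H$ is simulated by one evaluation of $g$. A tree of expected cost at most $R$ on the class thus gives a tree that queries $G$. By (2), it has $R_0\le R+1$.

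Let $\Pr'$ be $\Pr_0$ conditioned on $|g(z)|\le4^{-n}$. Under $\Pr'$, we still have $\|G\|^2\le2N$ with probability $1-o(1)$. For $x\ne\pm z$, we have $|\langle v_x,v_z\rangle|\le1-2/N$, so $g(x)$ has variance at least $1/N$ given $g(z)$. By a union bound, only $\pm z$ minimize $|g|$ with probability $1-o(1)$. Hence the tree evaluates $g$ at $\pm z$ with $\Pr'$-probability at least $1/2-o(1)$.

Fix any $q\in(0,1/2)$. Since the degree exceeds $d$, we can choose $\tau$ with $\tau_q<\tau<1$. Define $F_u$ as in the proof of Theorem 2.3. Given the answers that determine $F_u$, the value $g(z)$ is Gaussian with variance greater than $1-\tau$. Bayes' rule then gives $\Pr'[F_u]=O(\Pr_0[F_u])$.

Branches have at most $(2n')^d$ nodes, so (6) applies, and

$$\tfrac12-o(1)\le O(R_0)\,2^{(h(q)-1)n'}.$$

Since $q$ is arbitrary, the savings are at most $\beta$. ∎

### 4.4 The quantum separation

*Proof of Theorem 1.4.* Write $k=2r$. Use $\Pr_\lambda$ with $\lambda$ from (7), and set $\varepsilon=2h(\delta)$, where $\delta$ is a sufficiently small constant.

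With probability $1-o(1)$ we have $\|H_G\|_\infty\le2$. Every $x\in T_\eta$ then satisfies $\langle v_x,v_z\rangle\ge1-\eta-4/\lambda$, and every optimum satisfies $\langle v_x,v_z\rangle\ge1-4/\lambda$. Since $\gamma<1-h(q_\eta)$ and $\lambda\to\infty$ as $\delta\to0$, condition $(\star)$ follows from (1).

**Item 1.** Run $n2^{h(\delta)n}$ trials of Theorem 3.3. Each region has at most $2^{h(\delta)n}$ points.

**Item 2.** Write $\rho=1-2q$ and $\tau=2^k\rho^{2(k-d)}$, so that $\tau>\tau_q$. Choose $\rho$ such that $2\lambda\sqrt{(d+1)\tau}=\rho^2/4$. For large $\lambda$, a node that evaluates an optimum $\tau$-reaches $z$. Theorem 2.3 and (3) then give $R_0\ge2^{\rho^2n/4}/3$.

We next pass from $R_0$ to the cost under $\Pr_\lambda$. For the queries at the proper ancestors of any node, Jensen's inequality and (1) give

$$\mathbb E_zL_\lambda\ge\exp\big(-\lambda^2b^2n^d/(2N)\big)=1-o(1).$$

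By Lemma 2.1, the expected cost under $\Pr_\lambda$ is at least $(1-o(1))R_0$.

Finally, $k-d-2\ge r$. So as $\delta\to0$,

$$\rho^2=\Theta\big(\lambda^{-2/(k-d-2)}\big)=\Omega\big(\lambda^{-2/r}\big)=\Omega\big(\delta^{1-1/r}\log^{-1/r}(1/\delta)\big),$$

whereas $\varepsilon=O(\delta\log(1/\delta))$. Hence $\rho^2/4>C\varepsilon$ for small $\delta$. ∎

## 5 Technical Details

### 5.1 Details of the subspace bound

*Proof of Theorem 2.2.* Choose $q'<q$ with $\tau_{q'}<\tau$, and let $\epsilon=(h(q)-h(q'))/3$. Suppose that $A=\{z:\|Pv_z\|^2\ge\tau\}$ has more than $2^{h(q)n}$ points.

**Step 1: a concentrated measure on $A$.** Let $m\in\mathbb R^n$ maximize

$$\Phi(m)=\ln\sum_{z\in A}e^{\epsilon\langle m,z\rangle}-\epsilon\|m\|^2/2.$$

Draw $z\in A$ with probability proportional to $e^{\epsilon\langle m,z\rangle}$, and put $y=z-m$. Stationarity gives $m=\mathbb E\,z\in[-1,1]^n$. The inequality $\Phi(m+w/\epsilon)\le\Phi(m)$ says that $\mathbb E\,e^{\langle w,y\rangle}\le e^{\|w\|^2/(2\epsilon)}$ for every $w$. Hence, for each fixed $j$,

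$$\mathbb E|\langle w,y\rangle|^j=O(\|w\|^j).\tag{12}$$

Each point has probability at most $e^{2\epsilon n}/|A|$, so $z$ has entropy at least $h(q')n$. Put $\sigma=\|m\|^2/n$. By (3), the function $t\mapsto h((1-\sqrt t)/2)$ is concave and decreasing. Subadditivity of entropy and Jensen's inequality give $h((1-\sqrt\sigma)/2)\ge h(q')$. Equivalently,

$$1-\sigma\ge4q'(1-q').$$

**Step 2: expansion around the mean.** Embed $\mathbb R^N$ isometrically in $(\mathbb R^n)^{\otimes k}$, sending the basis vector of $S$ to the normalized sum of its $k!$ orderings. Let $\tilde P$ project onto the image of the range of $P$. Then

$$\|\tilde Pz^{\otimes k}\|^2=k!\,N\,\|Pv_z\|^2\ge(\tau-o(1))n^k\qquad(z\in A).\tag{13}$$

Write $z^{\otimes k}=\sum_{I\subseteq[k]}\Xi_I$, where $\Xi_I$ has the factor $y$ at the positions in $I$ and $m$ elsewhere.

**Step 3: terms with $|I|\le d$.** For $I\ne I'$, the product $\langle\Xi_I,\Xi_{I'}\rangle$ contains a factor $\langle m,y\rangle$. By (12), its mean absolute value is $O(n^{k-1/2})$. Also $\|y\|^2=(1-\sigma)n-2\langle m,y\rangle$. Therefore

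$$n^{-k}\,\mathbb E\Big\|\sum_{|I|\le d}\Xi_I\Big\|^2=\sum_{j\le d}\binom kj(1-\sigma)^j\sigma^{k-j}+o(1)\le\tau_{q'}+o(1).$$

**Step 4: terms with $|I|=j>d$.** Let $y'$ be an independent copy of $y$. By (12) and $\|y'\|^2\le4n$,

$$\big\|\mathbb E\,\Xi_I\Xi_I^\top\big\|_F^2=\|m\|^{4(k-j)}\,\mathbb E\langle y,y'\rangle^{2j}=O(n^{2k-j}).$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\|\tilde P\,\Xi_I\|^2\le\|\tilde P\|_F\,\big\|\mathbb E\,\Xi_I\Xi_I^\top\big\|_F=O(n^{k+(d-j)/2})=o(n^k).$$

By the triangle inequality in $L^2$, Steps 3 and 4 yield $\mathbb E\|\tilde Pz^{\otimes k}\|^2\le(\tau_{q'}+o(1))n^k$. This contradicts (13). All error terms are uniform in $P$. ∎

### 5.2 Details of the ground-state estimate

*Proof of Lemma 4.1.* Let $\theta_0=\sqrt{1-h(1/k)}$, and let $V$ count the assignments with $H_G(x)\le-\theta_0$. Then $\mathbb E\,V=2^{(1-\theta_0^2)n-o(n)}$.

Suppose that $|\langle x,x'\rangle|/n=\rho=1-2q$. A tail bound for $H_G(x)+H_G(x')$ shows that both points are counted with probability at most $2^{-2\theta_0^2n/(1+\rho^k)+o(n)}$. Since $2\rho^k/(1+\rho^k)\le\rho^{k/2}$,

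$$\frac{\mathbb E\,V^2}{(\mathbb E\,V)^2}\le2^{o(n)}\max_{q\le1/2}2^{(h(q)-1+\theta_0^2\rho^{k/2})n}.$$

For $q\le1/k$, the exponent is nonpositive by the choice of $\theta_0$. For $q\ge1/k$ and large $k$, we have $\rho^{k/2}\le\rho^2(1-2/k)^{k/2-2}\le\rho^2/2$, so it is nonpositive by (3).

Thus $\Pr[V>0]\ge2^{-o(n)}$. The minimum of $H_G$ is a $(1/b)$-Lipschitz function of $G$, and $\theta<\theta_0$. Gaussian concentration completes the proof. ∎

### 5.3 Details of the quantum trial

*Proof of Lemma 3.1.* Conjugating by $\prod_{i:z_i=-1}X_i$, we may assume that $z$ is the all-ones vector. Let $W_j$ be the transition matrix on $\ell$-sets that exchanges $j$ random elements for $j$ random non-elements. Write $Z_S=\prod_{i\in S}Z_i$.

The operator $\Pi Z_S\Pi$ sends $|U\rangle$ to $|U\triangle S\rangle$ if $|U\cap S|=r$, and to $0$ otherwise. Hence

$$K=W_r+\frac1{\lambda pb\sqrt N}\sum_SG_S\,\Pi Z_S\Pi,\qquad\sum_S(\Pi Z_S\Pi)^2=pN\,\Pi.$$

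A Gaussian series $\sum_SG_SQ_S$ of symmetric $m\times m$ matrices has norm at least $u$ with probability at most $2m\exp(-u^2/(2\|\sum_SQ_S^2\|))$ [Tro12]. By (7),

$$\Pr[\|K-W_r\|>\alpha]\le2\cdot2^{(h(\delta)-\alpha^2\lambda^2p)n}=o(1).$$

Since $W_r$ is symmetric and stochastic, the first two claims follow.

On the range of $\Pi$ we have

$$\sum_{i,j}a_i^\dagger a_j=\ell I+\ell(n-\ell)W_1\succeq0.$$

This gives $\hat z^\top\Gamma(\omega)\hat z=(1-\delta)\operatorname{tr}(\omega W_1)+O(1/n)$. It also places the spectrum of $W_1$ in $[-1/(n-\ell),1]$, so $W_1\succeq W_1^r-O(1/n)I$.

Finally, $r$ successive exchanges involve $2r$ distinct elements with probability $1-O(1/n)$, and in that case they act as $W_r$. So the symmetric matrix $W_1^r-W_r$ has absolute row sums $O(1/n)$. Hence $W_1\succeq K-(\alpha+o(1))I$, which proves the third claim. ∎

*Proof of Lemma 3.2.* For a fixed assignment $x$, the gradient of the multilinear polynomial $\langle G,v_x\rangle$ is a centered Gaussian vector. Its covariance has diagonal entries $k/n$ and off-diagonal entries $\pm k(k-1)/(n(n-1))$. So the covariance has trace $k$ and norm at most $k^2/n$.

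The gradient thus has norm greater than $3k$ with probability at most $e^{-2n}$. By a union bound, we may assume that its norm is at most $3k$ for every $x$. We may also assume that $\|H_G\|_\infty\le2$.

Let $|\langle x,z\rangle|\ge n/2$, and put $z'=\operatorname{sign}(\langle x,z\rangle)\,z$. The planted part of $-\partial_iH(x)$ equals

$$\frac{\lambda k}n\,z_i\Big((\langle x,z\rangle/n)^{k-1}+O(1/n)\Big).$$

Since $k$ is even, it has the sign of $z'_i$, and its size is at least $\lambda k2^{-k}/n$. The noise can match this size in at most

$$\frac{(3k)^2}{(b\lambda k2^{-k}/n)^2}\le\frac{9\cdot4^k\,n}{\lambda^2}\le\frac\ell2$$

coordinates. The last inequality holds for small $\delta$ by (7). Consequently, every $x'$ with $x'_i\,\partial_iH(x)\le0$ for all $i$ is within distance $\ell/2$ of $z'$.

This applies to $x'=-\operatorname{sign}\nabla H(x)$. It also applies with $x=x'=x^*$ for an optimum $x^*$, because $\langle v_{x^*},v_z\rangle\ge1-4/\lambda$ and no single flip improves $x^*$. Both $x^*$ and $-x^*$ are optimal, and one of them is within distance $\ell/2$ of $z'$. The triangle inequality finishes the proof. ∎

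## 6 Concluding Remarks

**Scope of the model.** Our bounds cover restarts of any heuristic whose runs use fewer than $n^d$ evaluations, as well as repeated conditioning within a tree of size $2^{dn}$. They do not cover algorithms that combine answers from different branches. Examples are beam search, the ranking variant in the appendix of [LT26], and spectral methods.

Some restriction of this kind is necessary. Computing the top eigenvector of $K$ and applying Lemmas 3.1 and 3.2 solves the instances of Theorem 1.4 classically in time $2^{O(\varepsilon)n}$.

**Remaining gaps.** For constant $\gamma$ and $\eta$, the optimal worst-case savings of a search tree lie between $\Omega(\log k/k)$ and $O(\log^2k/k)$. On the $k$-spin model, we do not know whether deep trees can gain the factor $2$ that Theorem 1.2 leaves open. Theorem 1.3 does not address the dependence of the savings on the predicate.

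**Dequantization.** Theorem 1.4 uses a strong planted signal. It remains open whether a quantum trial with $n^d$ evaluations can exceed the savings $c_k$ by a constant factor on the unplanted $k$-spin model.

## References

- [AAV93] Y. Aharonov, J. Anandan, L. Vaidman. Meaning of the wave function. *Phys. Rev. A* 47, 1993.
- [AC08] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.
- [ALPPW26] J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.
- [DPCB23] A. Dalzell, N. Pancotti, E. Campbell, F. Brandão. Mind the gap: Achieving a super-Grover quantum speedup by jumping to the end. STOC 2023.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* 176, 2020.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
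- [Has18] M. Hastings. A short path quantum algorithm for exact optimization. *Quantum* 2, 2018.
- [Has20] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.
- [HS22] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS 2022.
- [LT26] F. Le Gall, S. Tamaki. Dequantizing short-path quantum algorithms. arXiv:2604.12131.
- [LY20] A. Lincoln, A. Yedidia. Faster random $k$-CNF satisfiability. ICALP 2020.
- [OC26] G. Ozgul, S. Chakrabarti. Super-quadratic quantum speedups for combinatorial optimization via tilted walks. arXiv:2609.40088.
- [SAR18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018. See also arXiv:1704.04548.
- [SN12] Y. Seki, H. Nishimori. Quantum annealing with antiferromagnetic fluctuations. *Phys. Rev. E* 85, 2012.
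- [SOKB24] A. Schmidhuber, R. O'Donnell, R. Kothari, R. Babbush. Quartic quantum speedups for planted inference. arXiv:2406.19378.
- [Tal00] M. Talagrand. Rigorous low-temperature results for the mean field $p$-spins interaction model. *Probab. Theory Relat. Fields* 117, 2000.
- [TPCA26] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- [WAM19] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.
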